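# Rotation of eigenvectors and reversal of edges along the targeted ridge path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The targeted ridge estimator updates a Gaussian graphical model by shrinking from the data towards a target precision matrix. We study how indirect this passage can be in dimension $p$. If the eigenvalues are distinct for some value of the penalty, the eigenvectors together rotate through at most $\pi p(p-1)/2$ radians, and this constant is sharp. The leading eigenvector alone can rotate through about $\pi p^2/16$ radians. A partial correlation that is zero in both the data and the target can change sign about $p^2/4$ times, against at most $p-1$ times under Ledoit–Wolf shrinkage. This example uses the usual diagonal target and nearly uncorrelated variates with widely different variances. Conversely, for all data and targets, a partial correlation changes sign at most $19p^4$ times, and the thresholded network changes only polynomially often. These upper bounds come from a count of the real zeros of linear combinations of branches of a multivalued function.

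*AMS 2020 subject classifications:* primary 62H12; secondary 62J07, 15A22.

*Keywords:* Conditional independence graph; Matrix pencil; Regularization path; Ridge penalty; Wronskian.

## 1. Introduction

A network that is re-estimated from new data is a compromise between those data and what was believed before. A penalty parameter sets the terms of the compromise, and one would like the network to depend on it in a simple way. This paper asks how much simplicity can be guaranteed.

Let $p\ge2$, let $\mathbf S\succeq0$ be a $p\times p$ sample covariance matrix, and let $\mathbf T\succeq0$ be a target for the precision matrix. For $\lambda>0$, the ridge precision estimator of [13] is

$$
\widehat{\boldsymbol\Omega}(\lambda)=\big\{\tfrac12(\mathbf S-\lambda\mathbf T)+[\lambda\mathbf I+\tfrac14(\mathbf S-\lambda\mathbf T)^2]^{1/2}\big\}^{-1}.\tag{1}
$$

It minimizes $-\log|\boldsymbol\Omega|+\operatorname{tr}(\mathbf S\boldsymbol\Omega)+\tfrac12\lambda\|\boldsymbol\Omega-\mathbf T\|_F^2$ and is the positive definite solution of

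$$
\boldsymbol\Omega^{-1}-\mathbf S=\lambda(\boldsymbol\Omega-\mathbf T).\tag{2}
$$

A common target is $\operatorname{diag}(1/S_{11},\dots,1/S_{pp})$. The network is read from the partial correlations

$$
\rho_{ab}(\lambda)=-\widehat\Omega_{ab}(\lambda)\big/[\widehat\Omega_{aa}(\lambda)\widehat\Omega_{bb}(\lambda)]^{1/2},\qquad a\ne b.
$$

An alternative to (1) is the inverse of the Ledoit–Wolf estimator $(1-\nu)\mathbf S+\nu\mathbf T_{\ell w}$, with $\nu\in(0,1)$ and covariance target $\mathbf T_{\ell w}\succ0$ [8].

Van Wieringen, Stam, Peeters and van de Wiel [14] use both estimators for updating, with the previous estimate as target. Their Theorem 4 helps to explain the procedure: as $\lambda$ grows, the eigenvectors of (1) rotate continuously from those of $\mathbf S$ to those of $\mathbf T$. That theorem does not bound the rotation, nor does it describe what happens to the edges on the way.

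Here we find the best quantitative version of that theorem in terms of total rotation (Section 2). We then construct data for which an edge reverses its sign quadratically often (Section 3), and prove that the number of reversals is always polynomial in $p$ (Section 4). All proofs are in Section 6.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. A function has at least $n$ *sign changes* if it takes nonzero values of alternating sign at $n+1$ increasing arguments. For a fixed threshold $\theta\in(0,1)$, a *switch* of the edge $(a,b)$ is a sign change of $|\rho_{ab}|-\theta$. At a switch the edge enters or leaves the thresholded network.

### 1.1. Related work

The end points of the path (1) are identified in [13], and the continuity of its eigenvectors is discussed in [14]. We know of no earlier bounds on its rotation or on its number of reversals. For lasso regression, [10] shows that the path can have exponentially many linear pieces. That penalized precision estimators depend on the units of measurement is well known [2]. Our example uses a change of units to turn (1) into an element-wise ridge estimator, as in [12], whose limits are constrained likelihood estimates of the kind introduced in [3].

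Section 2 relies on Crofton's formula and on the avoided crossings of [15]. The count $p(p-1)/2$ is classical in the theory of determinantal curves, and Lemma 2 is a version of a fact from that theory [4]. We prove what is needed directly.

Section 4 combines three known ideas. Zeros are bounded through Wronskians in [7,16] and through integrated Frenet curvatures in [11]. The length of a real curve is bounded through its complexification in [5], and our Lemma 3 is an inequality of this kind, close to the Bernstein inequality of [1] and the extremal function of [9]. The additional observation is that this length bound survives for multivalued curves whose branches differ by orthogonal maps, with no cost for the number of branches.

## 2. Rotation of the eigenvectors

For fixed $\lambda$, the estimator (1) results from applying a strictly decreasing function to $\mathbf S-\lambda\mathbf T$. The two matrices therefore have the same eigenvectors.

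Call the pair $(\mathbf S,\mathbf T)$ *regular* if $\mathbf S-\lambda\mathbf T$ has distinct eigenvalues for some $\lambda$. This holds, for instance, if $\mathbf S$ or $\mathbf T$ has distinct eigenvalues. By Rellich's theorem [6, Chapter II], the eigenvalues and an orthonormal set of eigenvectors $\mathbf v_1(\lambda),\dots,\mathbf v_p(\lambda)$ can be chosen analytic in real $\lambda$. For a regular pair this choice is unique up to signs and numbering. The rotation of the $j$th eigenvector is

$$
L_j=\int_0^\infty\|\mathbf v_j'(\lambda)\|\,d\lambda .
$$

Call the pair *simple* if the eigenvalues are distinct for every real $\lambda$. In that case we number the eigenvectors by decreasing eigenvalue of $\widehat{\boldsymbol\Omega}(\lambda)$.

**Theorem 1** (*Total rotation*).

(i) *For every regular pair, $\sum_jL_j\le\frac\pi2p(p-1)$ and $\max_jL_j\le\frac\pi4p(p-1)$.*

(ii) *For every $\varepsilon\in(0,1)$ there is a simple pair with $\|\mathbf S-\mathbf I\|<\varepsilon$, $\|\mathbf T-\mathbf I\|<\varepsilon$ and $\sum_jL_j>\frac\pi2p(p-1)-\varepsilon$.*

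Any direction can be reached from any other by at most a quarter turn. In the extremal example the average eigenvector makes $p-1$ quarter turns. One may hope that a bound linear in $p$ holds for each eigenvector, or at least for the leading one. It does not.

**Theorem 2** (*Rotation of one eigenvector*). *Let $m=\lfloor p/2\rfloor$. For every $j\in\{1,\dots,p\}$ and $\varepsilon\in(0,1)$ there is a simple pair with $\|\mathbf S-\mathbf I\|<\varepsilon$, $\|\mathbf T-\mathbf I\|<\varepsilon$ and*

$$
L_j>\tfrac\pi4(m-1)(m+2)-\varepsilon .
$$

The largest possible rotation of any prescribed eigenvector is thus of order $p^2$. In the example, two eigenvalues stay close together and repeatedly exchange their eigenvectors. Both theorems also hold for the Ledoit–Wolf path, whose eigenvectors are those of $\mathbf S+x\mathbf T_{\ell w}$ with $x=\nu/(1-\nu)$. The two estimators differ in what they do to the edges.

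## 3. Reversal of edges

### 3.1. The path as a sequence of constrained fits

If the variances differ widely, the ridge penalty reaches the entries of the precision matrix one after another. The path then visits quadratically many constrained likelihood estimates. Below, $\mathbf C_k$ is the leading $k\times k$ submatrix of $\mathbf C$, and $\mathbf e_k$ is the $k$th unit vector.

**Proposition 1** (*Separated scales*). *Fix $\mathbf C\succ0$, $\mathbf U=\operatorname{diag}(u_1,\dots,u_p)\succ0$ and $1\le i<k\le p$. For $\delta\in(0,1)$ put*

$$
\mathbf D=\operatorname{diag}(\delta^{2^1},\dots,\delta^{2^p}),\quad \mathbf S=\mathbf{DCD},\quad \mathbf T=\mathbf D^{-1}\mathbf U\mathbf D^{-1},\quad \lambda_{k,i}=\delta^{2(2^k+2^i)+1}.
$$

*Let $\boldsymbol\beta\in\mathbb R^p$ be the regression vector $\mathbf C_i^{-1}(C_{1k},\dots,C_{ik})^\top$, padded with zeros. Then, as $\delta\downarrow0$,*

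$$
\mathbf D\widehat{\boldsymbol\Omega}(\lambda_{k,i})\mathbf D\ \longrightarrow\ (\mathbf C_{k-1}^{-1}\oplus\mathbf 0)+u_k(\mathbf e_k-\boldsymbol\beta)(\mathbf e_k-\boldsymbol\beta)^\top+\sum_{l>k}u_l\mathbf e_l\mathbf e_l^\top .\tag{3}
$$

Multiplication by $\mathbf D$ on both sides leaves the partial correlations unchanged. A regression coefficient can change sign each time a regressor is added, and by (3) the ridge path inherits these changes for every response $k$ in turn.

### 3.2. Quadratically many reversals

**Theorem 3** (*Reversals*). *Let $p=2q+m+r$ with positive integers $q,m,r$, and let $\varepsilon\in(0,1)$. There is a correlation matrix $\mathbf R$ with $\|\mathbf R-\mathbf I\|<\varepsilon$ and the following property. For every $\tau>0$ there are $\mathbf S\succ0$ with correlation matrix $\mathbf R$ and penalties $\lambda_1>\dots>\lambda_{mr}>0$ such that, for the target*

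$$
\mathbf T=\tau\operatorname{diag}(1/S_{11},\dots,1/S_{pp})
$$

*and all $a\le q<b\le2q$:*

(i) *$S_{ab}=(\mathbf S^{-1})_{ab}=T_{ab}=0$;*

(ii) *the numbers $\rho_{ab}(\lambda_1),\dots,\rho_{ab}(\lambda_{mr})$ are nonzero and alternate in sign;*

(iii) *if $\tau$ is large enough in terms of $p$ and $\varepsilon$, they all exceed $1-\varepsilon$ in absolute value.*

**Corollary 1.**

(i) *For $p\ge4$ and the target $\operatorname{diag}(1/S_{11},\dots,1/S_{pp})$, a partial correlation can have at least $\lfloor(p-2)^2/4\rfloor-1$ sign changes.*

(ii) *For $p$ divisible by four and any $\theta\in(0,1)$, there are $\mathbf S\succ0$ and a diagonal $\mathbf T\succ0$ for which the edges have at least $p^4/128-p^2/8$ switches in total.*

(iii) *In dimension $2p$, both counts are reached with $\mathbf S$ a correlation matrix and a positive definite, possibly non-diagonal, target.*

By part (iii), standardizing the data does not remove the phenomenon. Linear shrinkage does remove it, and good conditioning limits the size of the oscillations.

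**Proposition 2** (*Two simpler cases*).

(i) *Along the Ledoit–Wolf path, every partial correlation has at most $p-1$ sign changes and every edge at most $2(p-1)$ switches.*

(ii) *If $\mathbf S\succ0$ and the eigenvalues of $\mathbf S^{-1}$ and $\mathbf T$ lie in $[c,c\kappa]$ for some $c>0$, then every $\rho_{ab}$ has total variation at most $4\kappa^2$ along the ridge path.*

## 4. Why the ridge path has polynomial complexity

Proposition 2(i) is a count of the roots of a polynomial. For the ridge estimator the same approach is weak. When $\mathbf S-\lambda\mathbf T$ has distinct eigenvalues, Eq. (2) has $2^p$ symmetric solutions, one for each choice of signs in the square root. Eliminating the root by multiplying over all of them gives a bound exponential in $p$. The true number is much smaller.

**Theorem 4** (*Polynomial complexity*). *For all $\mathbf S\succeq0$, $\mathbf T\succeq0$ and $a\ne b$, the function $\rho_{ab}$ has at most $19p^4$ sign changes on $(0,\infty)$. For every fixed $\theta\in(0,1)$, the edge $(a,b)$ has at most $80p^7$ switches.*

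An entry of (1) is a sum of only $p+1$ terms, and analytic continuation merely permutes these terms and changes their signs. The next result shows that this is enough. A *multivalued function* on a domain is a germ that can be continued analytically along every path in the domain. Its *branches* at a point are the germs so obtained.

**Theorem 5** (*Zeros of sums of branches*). *Let $Q\not\equiv0$ be a real polynomial, and let $\mathbf y$ be a multivalued function on $\{z\in\mathbb C:Q(z)\neq0\}$ with values in $\mathbb C^m$. Assume that:*

(a) *any two branches at a point differ by a signed permutation of the entries, and all branches are real on the real axis;*

(b) *$\|\mathbf y(z)\|\le C(1+|z|)^\gamma$ for some $C,\gamma\ge0$;*

(c) *near a zero of $Q$ of multiplicity $e$, all but at most $e$ entries of a branch extend holomorphically to that zero.*

*Fix a branch on a compact real interval $J$ without zeros of $Q$, and let $\mathbf c\in\mathbb R^m$. Then $\mathbf c^\top\mathbf y$ either vanishes identically or has at most*

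$$
m+m(m+1)(\gamma+\deg Q)
$$

*zeros in $J$, counted with multiplicity.*

The vector $\mathbf y$ may have as many as $2^m m!$ branches, but their number does not enter the bound.

## 5. Conclusion and discussion

We have quantified the rotation described in [14]. Its total is at most $\pi p(p-1)/2$, and no smaller bound holds even when data and target are arbitrarily close to the identity. In this respect ridge and Ledoit–Wolf shrinkage behave alike. In the worst case for edges, the ridge path is more complicated by at least a factor of order $p$, although its complexity remains polynomial.

Two gaps remain. For a single eigenvector we have the order of the largest rotation, but the constant only up to an asymptotic factor of four. For the sign changes of one partial correlation we have not found the order, which lies between $p^2$ and $p^4$. The gap for switches is wider. All examples are worst cases, and we make no claim about how often such behavior occurs in practice.

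## 6. Proofs

If $\mathbf g$ is a standard normal vector and two unit vectors make an angle $\vartheta$, their inner products with $\mathbf g$ differ in sign with probability $\vartheta/\pi$. Refining partitions gives Crofton's formula for a smooth curve $\mathbf v$ of unit vectors:

$$
\int\|\mathbf v'\|=\pi\,\mathbb E\,\#\{\text{sign changes of }\mathbf g^\top\mathbf v\}.\tag{4}
$$

The examples for Theorems 1 and 2 use the following lemma.

**Lemma 1.** *Let $\mathbf A,\mathbf B$ be real symmetric matrices.*

(i) *There are symmetric $\mathbf A'$ arbitrarily close to $\mathbf A$ such that $\mathbf A'+x\mathbf B$ has distinct eigenvalues for all real $x$.*

(ii) *Let $0<x_1<\dots<x_n$. For each $j$ in a set $\mathcal J$, suppose that the $j$th largest eigenvalue of every $\mathbf A+x_i\mathbf B$ is simple. Let $n_j$ be the number of $i$ for which its eigenvectors at $x_i$ and $x_{i+1}$ are orthogonal. Then for every $\varepsilon>0$ there is a simple pair within $\varepsilon$ of $(\mathbf I,\mathbf I)$ with $L_j>\pi n_j/2-\varepsilon$ for all $j\in\mathcal J$.*

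**Proof.** The symmetric matrices $\mathbf X$ with a multiple eigenvalue form an algebraic set of codimension two [15]. The matrices $\mathbf X-x\mathbf B$, $x\in\mathbb R$, therefore form a null set, which proves (i).

For (ii), take $\mathbf A'$ as in (i). Eigenvectors of simple eigenvalues are continuous in the matrix, so the right angles in the hypothesis change arbitrarily little. Put $\mathbf S=\mathbf I-\eta\mathbf A'$ and $\mathbf T=\mathbf I+\eta\mathbf B$ with $\eta>0$ small. Then

$$
\mathbf S-\lambda\mathbf T=(1-\lambda)\mathbf I-\eta(\mathbf A'+\lambda\mathbf B).
$$

Hence $\widehat{\boldsymbol\Omega}(\lambda)$ has the eigenvectors of $\mathbf A'+\lambda\mathbf B$, in the same order. The length $L_j$ is at least the sum of the successive angles. For the Ledoit–Wolf path, take $\mathbf T_{\ell w}=\mathbf I-\eta\mathbf B$ instead. □

**Proof of Theorem 1.** (i) Let $\mathbf M=\mathbf S-\lambda\mathbf T$, with analytic eigenvalues $d_j$. By Vandermonde's formula,

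$$
\det(\mathbf g,\mathbf{Mg},\dots,\mathbf M^{p-1}\mathbf g)=\pm\prod_j\mathbf g^\top\mathbf v_j\prod_{i<j}(d_j-d_i).
$$

The left side is a polynomial in $\lambda$ of degree at most $p(p-1)/2$. By regularity it is nonzero for almost all $\mathbf g$. All factors on the right are analytic, so the functions $\mathbf g^\top\mathbf v_j$ have at most $p(p-1)/2$ zeros together. Now (4) gives the first bound.

Orthonormality gives $\mathbf v_l^\top\mathbf v_j'=-\mathbf v_j^\top\mathbf v_l'$. Hence $\|\mathbf v_j'\|\le\sum_{l\ne j}\|\mathbf v_l'\|$, and $L_j$ is at most half of the total.

(ii) Consider

$$
\mathbf A_0+x\mathbf B_0=\operatorname{diag}(2^ix-4^i:\ i=1,\dots,p).\tag{5}
$$

Entries $i$ and $l$ cross at $x=2^i+2^l$, and these $p(p-1)/2$ points are distinct. At each crossing, two of the ordered eigenvectors jump to an orthogonal direction. Apply Lemma 1 with points that separate the crossings, so that $\sum_jn_j=p(p-1)$. □

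Theorem 2 needs a pencil whose eigenvectors satisfy no homogeneous quadratic equation.

**Lemma 2.** *For every $m$ there is a real symmetric $m\times m$ pencil $\mathbf A+x\mathbf B$ with eigenvalues $d_1(x)>\dots>d_m(x)$ for all real $x$ such that, for each $j$, the eigenprojections $\boldsymbol\Pi_j(x)$, $x>0$, span the symmetric matrices.*

**Proof.** Take (5) in dimension $m$. Let $\mathbf B=\mathbf B_0$ and $\mathbf A=\mathbf A_0+\eta\mathbf 1\mathbf 1^\top+O(\eta^2)$, with the last term chosen by Lemma 1(i) to make the eigenvalues distinct for all real $x$.

As $\eta\downarrow0$, the eigenvectors at a fixed non-crossing point tend to the $\mathbf e_i$. At $x=2^i+2^l$, first-order perturbation of the double eigenvalue shows that two eigenvectors tend to $(\mathbf e_i\pm\mathbf e_l)/\sqrt2$. The projections on all these limits span the symmetric matrices. For small $\eta$, so do the $\boldsymbol\Pi_j(x)$ with both $j$ and $x$ varying.

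Next we show that, for small $\eta$, analytic continuation in complex $x$ permutes $d_1,\dots,d_m$ transitively. Suppose not. Then a fixed proper subset $\mathcal J$ is an orbit along some sequence $\eta\downarrow0$. The sum $\sum_{j\in\mathcal J}d_j$ is single-valued and $O(1+|x|)$, hence affine. Its limit, the corresponding sum of ordered entries of (5), is affine too.

Choose $j$ such that exactly one of $j,j+1$ lies in $\mathcal J$. The order of the entries of (5) reverses between $-\infty$ and $\infty$, so the $j$th and $(j+1)$th largest meet at some crossing. At that point these two have a kink and no other ordered entry has one. The sum then has a kink, a contradiction.

Finally, let $\mathbf E$ be symmetric with $\operatorname{tr}[\mathbf E\boldsymbol\Pi_j(x)]=0$ for one $j$ and all $x>0$. By continuation this holds for all $j$ and all real $x$. Hence $\mathbf E=\mathbf 0$. □

**Proof of Theorem 2.** First let $p=2m$, and put $h=\lceil j/2\rceil$ and $n=m(m+1)/2$. For the pencil of Lemma 2, choose $0<x_1<\dots<x_n$ such that the $\boldsymbol\Pi_h(x_i)$ form a basis of the symmetric matrices. There is then a symmetric $\mathbf E$ with $\operatorname{tr}[\mathbf E\boldsymbol\Pi_h(x_i)]=(-1)^i$ for all $i$. Consider

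$$
(\mathbf A+\eta\mathbf E+x\mathbf B)\oplus(\mathbf A+x\mathbf B).
$$

For small $\eta>0$, its eigenvalues in positions $2h-1$ and $2h$ at $x_i$ are, in some order,

$$
d_h(x_i)+(-1)^i\eta+O(\eta^2)\qquad\text{and}\qquad d_h(x_i).
$$

They are simple, and their order alternates with $i$. The $j$th eigenvector thus lies alternately in the two blocks. Lemma 1 applies with $n_j=n-1=(m-1)(m+2)/2$.

For odd $p$, add a constant $1\times1$ block. Place it below all other eigenvalues at the points $x_i$ if $j<p$. If $j=p$, place it above them and use $h=m$. □

**Proof of Proposition 1.** Put $\ell(\boldsymbol\Theta)=-\log|\boldsymbol\Theta|+\operatorname{tr}(\mathbf C\boldsymbol\Theta)$. The matrix $\boldsymbol\Theta_\delta=\mathbf D\widehat{\boldsymbol\Omega}(\lambda_{k,i})\mathbf D$ minimizes

$$
\ell(\boldsymbol\Theta)+\tfrac12\sum_{a,b}\delta^{1+2(2^k+2^i-2^a-2^b)}(\Theta_{ab}-U_{ab})^2.\tag{6}
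$$

For $a\le b$, the weight tends to zero if $b<k$, or if $b=k$ and $a\le i$. Call these entries and their transposes free. All other weights tend to infinity.

The positive definite matrices that agree with $\mathbf U$ outside the free entries are exactly those of the form

$$
(\boldsymbol\Psi\oplus\mathbf 0)+u_k(\mathbf e_k-\mathbf b)(\mathbf e_k-\mathbf b)^\top+\sum_{l>k}u_l\mathbf e_l\mathbf e_l^\top,
$$

with $\boldsymbol\Psi\succ0$ of order $k-1$ and $\mathbf b$ supported on $\{1,\dots,i\}$. On this set $\ell$ equals, up to a constant,

$$
-\log|\boldsymbol\Psi|+\operatorname{tr}(\mathbf C_{k-1}\boldsymbol\Psi)+u_k(\mathbf e_k-\mathbf b)^\top\mathbf C(\mathbf e_k-\mathbf b).
$$

Its unique minimizer $\boldsymbol\Theta^*$ is therefore the right side of (3).

The minimum of (6) is at most $\ell(\boldsymbol\Theta^*)+o(1)$. Since $\mathbf C\succ0$, the function $\ell$ has compact sublevel sets in the positive definite cone. So $\boldsymbol\Theta_\delta$ stays in a compact set and its penalty stays bounded. Every limit point satisfies the constraints and has $\ell\le\ell(\boldsymbol\Theta^*)$, and thus equals $\boldsymbol\Theta^*$. □

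**Proof of Theorem 3.** Choose $c_1,\dots,c_m$ with $\sum_{l>g}c_l=(-1)^g$ for $g=0,\dots,m-1$. Let $X_1,\dots,X_{2q}$, $\xi_1,\dots,\xi_m$ and $\zeta_1,\dots,\zeta_r$ be independent standard normal variables, and define

$$
Y_l=\eta\sum_{a\le q}X_a+\xi_l,\qquad Z_h=(-1)^{mh}\eta\sum_{q<b\le2q}X_b+\eta\sum_{l=1}^mc_lY_l+\zeta_h .
$$

Let $\mathbf C$ and $\mathbf R$ be the covariance and correlation matrices of $(X_1,\dots,X_{2q},Y_1,\dots,Y_m,Z_1,\dots,Z_r)$. Fix $\eta>0$ so small that $\|\mathbf R-\mathbf I\|<\varepsilon$. Take $\mathbf S$ and $\mathbf T$ as in Proposition 1, with $u_k=\tau/C_{kk}$. This is the target in the statement.

Let $a\le q<b\le2q$. Clearly $C_{ab}=0$. The density of any initial segment of the variables is a product with one factor per variable, and no factor involves both $X_a$ and $X_b$. Hence $(\mathbf C_k^{-1})_{ab}=0$ for all $k\ge2q$. This proves (i).

For $h\in\{1,\dots,r\}$ and $g\in\{0,\dots,m-1\}$, put $k=2q+m+h$ and $i=2q+g$. The vector $\boldsymbol\beta$ in (3) comes from regressing $Z_h$ on $X_1,\dots,X_{2q},Y_1,\dots,Y_g$. In this regression each $Y_l$ with $l>g$ is replaced by its conditional mean $\eta\sum_{a\le q}X_a$. Thus $\beta_a=(-1)^g\eta^2$ and $\beta_b=(-1)^{mh}\eta$, and the limit (3) has entries

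$$
\Theta^*_{ab}=(-1)^{mh+g}u_k\eta^3,\quad \Theta^*_{aa}=(\mathbf C_{k-1}^{-1})_{aa}+u_k\eta^4,\quad \Theta^*_{bb}=(\mathbf C_{k-1}^{-1})_{bb}+u_k\eta^2 .
$$

As $(h,g)$ increases lexicographically, $\lambda_{k,i}$ decreases and $mh+g$ runs through consecutive integers. The $mr$ limiting partial correlations therefore alternate in sign. Their absolute values tend to one as $\tau\to\infty$. Given $\tau$, a small enough $\delta$ yields (ii) and (iii). □

**Proof of Corollary 1.** For (i), take $q=\tau=1$, $m=\lfloor(p-2)/2\rfloor$ and $r=\lceil(p-2)/2\rceil$.

For (ii), take $q=m=r=p/4$, $\varepsilon<1-\theta$ and $\tau$ large. Between consecutive penalties of Theorem 3, each of $q^2$ partial correlations passes through zero. This gives at least $2q^2(mr-1)$ switches.

For (iii), start from either example and put

$$
\boldsymbol\Lambda=\operatorname{diag}(2s-S_{11},\dots,2s-S_{pp}),\qquad \mathbf O=\frac1{\sqrt2}\begin{pmatrix}\mathbf I&\mathbf I\\ \mathbf I&-\mathbf I\end{pmatrix},
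$$

with $s$ large. Use the covariance matrix $\mathbf O(\mathbf S\oplus\boldsymbol\Lambda)\mathbf O^\top$, whose diagonal entries all equal $s$, and the target $\mathbf O(\mathbf T\oplus\boldsymbol\Lambda^{-1})\mathbf O^\top$. By (2), the estimator is $\mathbf O[\widehat{\boldsymbol\Omega}(\lambda)\oplus\boldsymbol\Lambda^{-1}]\mathbf O^\top$. Its leading block is $\frac12[\widehat{\boldsymbol\Omega}(\lambda)+\boldsymbol\Lambda^{-1}]$, so the partial correlations in this block tend to the original ones as $s\to\infty$.

Finally, by (2), the substitution $(\mathbf S,\mathbf T,\lambda)\mapsto(\mathbf S/s,s\mathbf T,\lambda/s^2)$ multiplies any ridge estimator by $s$. It makes the diagonal one and preserves the partial correlations. □

**Proof of Proposition 2.** (i) The cofactors $K_{ab}$ of $(1-\nu)\mathbf S+\nu\mathbf T_{\ell w}$ are polynomials in $\nu$ of degree at most $p-1$. The sign changes in question are those of $K_{ab}$ and of $K_{ab}^2-\theta^2K_{aa}K_{bb}$.

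(ii) By the scaling just used, assume $c=1$. Write $\boldsymbol\Omega=\widehat{\boldsymbol\Omega}(\lambda)$. By (2), each of its eigenvalues $\omega$ satisfies $\kappa^{-1}-\lambda\kappa\le\omega^{-1}-\lambda\omega\le1-\lambda$, so $\omega\in[1,\kappa]$. Using (2) again,

$$
\|\mathbf T-\boldsymbol\Omega\|\le\min(\kappa,\lambda^{-1})\le2/(\kappa^{-1}+\lambda).
$$

Differentiating (2) gives $\boldsymbol\Omega^{-1}\boldsymbol\Omega'+\lambda\boldsymbol\Omega'\boldsymbol\Omega=(\mathbf T-\boldsymbol\Omega)\boldsymbol\Omega$. Hence

$$
\boldsymbol\Omega'=\int_0^\infty e^{-s\boldsymbol\Omega^{-1}}(\mathbf T-\boldsymbol\Omega)\boldsymbol\Omega\,e^{-s\lambda\boldsymbol\Omega}\,ds,\qquad \|\boldsymbol\Omega'\|\le\frac{2\kappa}{(\kappa^{-1}+\lambda)^2}.
$$

The diagonal entries of $\boldsymbol\Omega$ are at least one, so $|\rho_{ab}'|\le2\|\boldsymbol\Omega'\|$. Integration over $\lambda$ gives $4\kappa^2$. □

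We prove Theorem 5 before Theorem 4, using three lemmas. Let $Z(f)$ denote the number of zeros of $f$ in $J$, counted with multiplicity. A real analytic vector function on $J$ that is not identically zero can be written as $\alpha\boldsymbol\psi$, with $\alpha$ an analytic scalar and $\boldsymbol\psi$ an analytic unit vector. To see this, divide out the common zeros of the entries and normalize.

**Lemma 3.** *Let $\boldsymbol\varphi\not\equiv\mathbf 0$ be a multivalued vector function on $\mathbb C\setminus F$, with $F$ finite. Suppose that its branches differ by real orthogonal matrices, are real on the real axis, and satisfy $\|\boldsymbol\varphi(z)\|\le C(1+|z|)^\gamma$. On a compact real interval $J$ disjoint from $F$, write a branch as $\alpha\boldsymbol\psi$. Then*

$$
Z(\alpha)+\frac1\pi\int_J\|\boldsymbol\psi'\|\le\gamma .
$$

**Proof.** The function $P=\boldsymbol\varphi^\top\boldsymbol\varphi$, formed without complex conjugation, is single-valued. By the growth bound it is a polynomial of degree at most $2\gamma$. It is nonnegative on $\mathbb R$ and not identically zero. So $P=|H|^2$ on $\mathbb R$ for a polynomial $H$ of degree at most $\gamma$ whose zeros lie in the closed lower half-plane. As $\alpha^2=P$ on $J$, the number of real zeros of $H$ is at least $Z(\alpha)$.

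Append a zero entry to $\boldsymbol\varphi$ if it has only one. For real vectors $\mathbf x,\mathbf w$ define

$$
\|\mathbf x+\mathrm i\mathbf w\|_*=\big(\|\mathbf x\|^2+\|\mathbf w\|^2+2\|\mathbf x\wedge\mathbf w\|\big)^{1/2}.
$$

This is the sum of the singular values of the matrix $(\mathbf x,\mathbf w)$. It therefore equals the maximum of $\mathbf a^\top\mathbf x+\mathbf b^\top\mathbf w$ over real orthonormal pairs $\mathbf a,\mathbf b$. The set of vectors $\mathbf a-\mathrm i\mathbf b$ is invariant under multiplication by complex numbers of modulus one, so

$$
\|\boldsymbol\varphi\|_*=\max_{\mathbf a,\mathbf b}|(\mathbf a-\mathrm i\mathbf b)^\top\boldsymbol\varphi| .
$$

This quantity is invariant under real orthogonal maps. Consequently

$$
u=\log\|\boldsymbol\varphi\|_*-\log|H|
$$

is single-valued and subharmonic in the upper half-plane minus $F$. It is bounded above near the points of $F$ in that half-plane, so it extends subharmonically across them. Its boundary value is zero at all but finitely many real points. Near those points and at infinity it has a logarithmic upper bound. The Phragmén–Lindelöf principle gives $u\le0$.

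At $t\in J$ with $\alpha(t)\ne0$ we have $\boldsymbol\varphi(t+\mathrm is)=\boldsymbol\varphi(t)+\mathrm is\boldsymbol\varphi'(t)+O(s^2)$ and $\|\boldsymbol\varphi\wedge\boldsymbol\varphi'\|/\|\boldsymbol\varphi\|^2=\|\boldsymbol\psi'\|$. Hence, as $s\downarrow0$,

$$
0\ge u(t+\mathrm is)=s\Big(\|\boldsymbol\psi'(t)\|-\sum_{w:H(w)=0}\frac{|\operatorname{Im}w|}{|t-w|^2}\Big)+O(s^2).
$$

So $\|\boldsymbol\psi'(t)\|$ is at most the sum, in which zeros are repeated by multiplicity. Each nonreal zero of $H$ contributes $\pi$ to the integral of this sum over $\mathbb R$, and the real zeros contribute nothing. The left side of the claim is thus at most $\deg H$. □

The next lemma follows the integral-geometric idea of [11].

**Lemma 4.** *Let $\mathbf y$ be a real analytic vector function on $J$ with $\mathbf y\wedge\mathbf y'\wedge\dots\wedge\mathbf y^{(k-1)}=\alpha\boldsymbol\psi\not\equiv\mathbf 0$. Let $W_k$ be the Wronskian of $\mathbf g_1^\top\mathbf y,\dots,\mathbf g_k^\top\mathbf y$, where the $\mathbf g_i$ are independent standard normal vectors. Then*

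$$
\mathbb E\,Z(W_k)\le Z(\alpha)+\frac1\pi\int_J\|\boldsymbol\psi'\| .
$$

**Proof.** Apply the Gram–Schmidt process to $\mathbf y,\dots,\mathbf y^{(k-1)}$, dividing out zeros at each step. This gives an analytic orthonormal frame $\mathbf F=(\mathbf f_1,\dots,\mathbf f_k)$, and we may take $\boldsymbol\psi=\mathbf f_1\wedge\dots\wedge\mathbf f_k$. If $\mathbf G$ has rows $\mathbf g_i^\top$, then $W_k=\alpha X$ with $X=\det(\mathbf{GF})$.

For each $t$, the linear map $\mathbf G\mapsto\mathbf{GF}(t)$ is onto. By parametric transversality, the curve $\mathbf{GF}$ is almost surely transverse to each manifold of matrices of fixed rank. It then misses the ranks below $k-1$, which have codimension at least four. The determinant has nonzero gradient at rank $k-1$. Almost surely, therefore, all zeros of $X$ are simple and none is an end point of $J$. It suffices to count sign changes.

For $l<k$ the vector $\mathbf f_l'$ lies in the span of $\mathbf F$. So $(\mathbf I-\mathbf{FF}^\top)\mathbf F'$ has rank at most one, and its norm is $\|\boldsymbol\psi'\|$. The principal angles between the spans of $\mathbf F(t)$ and $\mathbf F(t+h)$ thus sum to $h\|\boldsymbol\psi'(t)\|+O(h^2)$, uniformly in $t$.

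For small $h>0$, pass from the first oriented span to the second by rotating one principal vector at a time. Given the images under $\mathbf G$ of the other $k-1$ vectors, the determinant is an isotropic normal linear form in the rotating vector. A rotation by $\vartheta$ therefore changes its sign with probability $\vartheta/\pi$. Hence

$$
P\{X(t)X(t+h)<0\}\le h\|\boldsymbol\psi'(t)\|/\pi+O(h^2).
$$

Sum over dyadic partitions of $J$ and use monotone convergence. □

The third lemma is a form of the Rolle argument of [7,16].

**Lemma 5.** *Let $f_1,\dots,f_n$ be linearly independent real analytic functions on $J$, and let $W_k$ be the Wronskian of the first $k$. Every nonzero $f$ in their span satisfies $Z(f)\le n+2\sum_{k=1}^nZ(W_k)$.*

**Proof.** Linear independence and analyticity give $W_k\not\equiv0$. Let $V_k$ be the Wronskian of $f_1,\dots,f_k,f$, with $V_0=f$ and $W_0=1$. Jacobi's identity reads

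$$
V_{k-1}'W_k-V_{k-1}W_k'=W_{k-1}V_k .
$$

Suppose that $V_k\not\equiv0$. Apply Rolle's theorem to $V_{k-1}/W_k$ on each of the at most $Z(W_k)+1$ intervals where $W_k\neq0$. At a zero of $W_k$, the left side of the identity vanishes to at least the order of $V_{k-1}$. Together these facts give

$$
Z(V_{k-1})\le Z(V_k)+Z(W_{k-1})+Z(W_k)+1 .
$$

There is a first $k\le n$ with $V_k\equiv0$. For that $k$, the function $V_{k-1}$ is a nonzero multiple of $W_k$. Adding the preceding inequalities proves the claim. □

**Proof of Theorem 5.** Let $n\le m$ be the dimension of the space spanned by the entries of $\mathbf y$ on $J$. For $k\le n$ put

$$
\boldsymbol\varphi_k=Q^{k-1}\,\mathbf y\wedge\mathbf y'\wedge\dots\wedge\mathbf y^{(k-1)}\not\equiv\mathbf 0 .
$$

By (a), its branches are real on the real axis and differ by signed permutations.

Let $w$ be a zero of $Q$ of multiplicity $e$. By (b) and Cauchy's estimate, derivatives of $\mathbf y$ of order below $k$ are $O(|z-w|^{-(k-1)})$ near $w$. Each entry of the wedge product is a sum of products of derivatives of $k$ distinct entries of $\mathbf y$. By (c), at most $e$ factors of such a product are unbounded. So $\boldsymbol\varphi_k$ is bounded near $w$. Cauchy's estimate at large $|z|$ then gives

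$$
\|\boldsymbol\varphi_k(z)\|\le C_k(1+|z|)^{k(\gamma+\deg Q)} .
$$

Since $Q$ has no zeros in $J$, Lemmas 3 and 4 give $\mathbb E\,Z(W_k)\le k(\gamma+\deg Q)$. The functions $\mathbf g_1^\top\mathbf y,\dots,\mathbf g_n^\top\mathbf y$ almost surely form a basis of the space. If $\mathbf c^\top\mathbf y\not\equiv0$, taking expectations in Lemma 5 yields

$$
Z(\mathbf c^\top\mathbf y)\le n+2\sum_{k=1}^nk(\gamma+\deg Q)\le m+m(m+1)(\gamma+\deg Q).\qquad\square
$$

**Proof of Theorem 4.** A finite sequence of strict sign alternations survives a small perturbation of $\mathbf S$. By Lemma 1(i) we may therefore assume that the pair is simple. Put $\lambda=z^2$ and $\mathbf N(z)=\frac12(z^2\mathbf T-\mathbf S)$. For $z>0$, formula (1) becomes

$$
z^2\widehat{\boldsymbol\Omega}(z^2)=\mathbf N+(\mathbf N^2+z^2\mathbf I)^{1/2}.
$$

Let $d_1,\dots,d_p$ be the eigenvalues of $\mathbf N(z)$, and define

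$$
\Delta=\prod_{i<j}(d_i-d_j)^2,\qquad \Gamma=\det(\mathbf N^2+z^2\mathbf I),\qquad Q=\Delta^2\Gamma .
$$

These are real polynomials in $z$ and are positive for $z>0$. Moreover $\deg Q\le4p(p-1)+4p=4p^2$. Where $Q\ne0$, set

$$
\boldsymbol\Pi_j=\prod_{l\ne j}\frac{\mathbf N-d_l\mathbf I}{d_j-d_l},\qquad \mathbf Y_0=\Delta\mathbf N,\qquad \mathbf Y_j=\Delta\,(d_j^2+z^2)^{1/2}\,\boldsymbol\Pi_j\quad(1\le j\le p).
$$

With positive square roots for $z>0$,

$$
\sum_{j=0}^p\mathbf Y_j=\Delta z^2\widehat{\boldsymbol\Omega}(z^2).\tag{7}
$$

We check the conditions of Theorem 5 for $y_j=(\mathbf Y_j)_{ab}$, $j=0,\dots,p$.

(a) Continuation permutes the eigenvalues and may change the signs of the square roots. It thus acts on $\mathbf Y_0,\dots,\mathbf Y_p$ by a signed permutation. For real $z$, the matrix $\mathbf N$ is real symmetric and $d_j^2+z^2\ge0$, so all branches are real.

(b) The matrix $\Delta\boldsymbol\Pi_j$ is a polynomial of total degree $p(p-1)$ in $\mathbf N,d_1,\dots,d_p$, each of which is $O(1+|z|^2)$. The growth exponent of $\mathbf Y_j$ is at most $2p(p-1)+2$, so we may take $\gamma=2p^2$.

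(c) Near a point $w$, the matrix $\mathbf Y_j$ with $j\geq1$ is holomorphic unless $d_j$ tends to a multiple eigenvalue of $\mathbf N(w)$ or $d_j^2+z^2$ tends to zero. The $e\ge2$ eigenvalues that tend to an eigenvalue of algebraic multiplicity $e$ differ by $O(|z-w|^{1/e})$. They therefore contribute at least $e-1\ge e/2$ to the order of $\Delta$ at $w$. Each simple eigenvalue with $d_j(w)^2+w^2=0$ contributes at least one to the order of $\Gamma=\prod_j(d_j^2+z^2)$. So the number of exceptional indices is at most the order of $Q$ at $w$.

By (7) and Theorem 5, on any compact subinterval of $(0,\infty)$ the function $\rho_{ab}$ has at most

$$
(p+1)+6p^2(p+1)(p+2)\le19p^4
$$

sign changes.

For the switches, use the $(p+1)^2$ entries

$$
y_{ij}=(\mathbf Y_i)_{ab}(\mathbf Y_j)_{ab}-\theta^2(\mathbf Y_i)_{aa}(\mathbf Y_j)_{bb},\qquad 0\le i,j\le p.
$$

By (7), their sum has the sign of $|\rho_{ab}|-\theta$. Continuation again acts by signed permutations, and (b) holds with $\gamma=4p^2$. Each exceptional index occurs in at most $2(p+1)$ entries, so (c) holds with $Q^{2(p+1)}$ in place of $Q$. Theorem 5 bounds the number of switches by

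$$
(p+1)^2+(p+1)^2[(p+1)^2+1](8p^3+12p^2)\le80p^7 .\qquad\square
$$
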